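\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Contracting Implicit Recurrent Neural Networks Are Complete:\\
An Exact Converse at the Same Depth for Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revay and Manchester introduced a convex set of recurrent neural networks, the
ci-RNNs, and proved that its members are contracting. We turn their theorem into
an equivalence. An $L$-layer network with smooth activations is contracting on a
bounded invariant region if and only if an $L$-layer ci-RNN reproduces all of its
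trajectories exactly. The loss in contraction rate is arbitrarily small, the
number of neurons grows polynomially for standard activations, and one more layer
makes the output map linear. Smoothness is the dividing line. For every activation
with a kink, there are contracting one-layer networks of width $n$ that no ci-RNN
of any width reproduces unless its depth is at least of order $\log n$.
\end{abstract}

\noindent\textbf{Keywords:} Contraction, Recurrent Neural Network, Convex
Parametrization, Converse Theorem, Realization, Depth

\section*{Notation}
For a vector, $|x|$ is the maximum norm. For a matrix, $\|A\|$ is the induced
norm (the largest absolute row sum) and $\abs(A)$ is the entrywise absolute value.
The semidefinite order is $\succeq$, and $\mathbb{D}_+$ is the set of positive
definite diagonal matrices. Scalar functions act on vectors coordinatewise.

\section{Introduction}
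A recurrent neural network (RNN) can be made stable by training it inside a set of
models that carry a stability certificate. This raises two questions. Is every
model in the set stable? Is every stable behaviour of the architecture still
available in the set? For contracting implicit RNNs (ci-RNNs), the first question
is answered by Theorem~1 of Revay and Manchester \cite{RM}. This paper answers the
second.

\subsection{Contraction Analysis}
Consider a system $x_{k+1}=f(x_k,u_k)$ and nonempty sets $X\subseteq\R^n$,
$U\subseteq\R^m$ with $f(X\times U)\subseteq X$. We call the system
\emph{contracting on $X\times U$} if there are $C\ge1$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:contr}
|x_k-x_k'|\le C\rho^k|x_0-x_0'|,\qquad k\ge0,
\end{equation}
whenever the two trajectories start in $X$ and share an input sequence in $U$.
This is the conclusion delivered by contraction analysis \cite{LS}, and it makes
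no reference to a metric. The usual tests for \eqref{eq:contr} use only the
recurrent weights and bounds on the activation slopes. They can miss contraction
by an arbitrary margin.

\begin{example}\label{ex}
For $a>1$, let
\[
x_{k+1}=\tanh\left(Ax_k+\begin{pmatrix}1\\1\end{pmatrix}u_k
+\begin{pmatrix}1/a\\0\end{pmatrix}\right),\qquad
A=\begin{pmatrix}a&-a\\a&-a\end{pmatrix}.
\]
The update depends on the state only through the difference $y$ of its two
coordinates, and $y_{k+1}=\tanh(ay_k+u_k+1/a)-\tanh(ay_k+u_k)$. The slope of this
map is at most $\max|\tanh''|<0.77$ in absolute value, so \eqref{eq:contr} holds
with $\rho=0.77$ for all real inputs. However, $\diag(1,0)A$ has the eigenvalue
$a$. Every test that allows each slope to range freely over $[0,1]$ therefore
rejects the network.
\end{example}

\subsection{Convex Parametrizations}
The simplest convex stability constraint bounds the spectral norm of the recurrent
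weights \cite{Jaeger,MH}. Building on the implicit models of \cite{TMM}, Revay and
Manchester \cite{RM} obtained a larger set that is convex in the weights and a
diagonal metric together. Robust RNNs \cite{RWM1} and recurrent equilibrium
networks \cite{RWM2} allow a full metric with diagonal multipliers. Gokhale et al.\
\cite{GPKB1,GPKB2} give the tightest conditions obtainable from the S-lemma with
incremental multipliers, and non-Euclidean conditions appear in \cite{DPB}. For a
given network, all of these are sufficient conditions only.

The known results in the opposite direction are of two kinds. Exact representation
is known for special classes, such as stable linear and Wiener--Hammerstein systems
\cite{RWM1,RWM2}. General contracting or fading-memory systems can be
\emph{approximated}, by models whose size depends on the accuracy
\cite{GO,MH,RWM2}. For static maps, it was recently shown that norm-constrained
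networks of unrestricted depth approximate all $1$-Lipschitz maps
\cite{Goujon,MFS}, and depth bounds for such networks are studied in \cite{Depth}.
We know of no earlier theorem that represents all contracting networks of a given
depth exactly by certified models of the same depth.

\subsection{Contributions}
We prove that, for smooth activations, the condition of \cite{RM} is necessary as
well as sufficient, up to a change of realization that keeps the depth
(Theorem~\ref{thm:main}). The only stability hypothesis is \eqref{eq:contr} on a
bounded region. The result therefore applies whichever test certifies the network,
and also to networks, like Example~\ref{ex}, that no slope-based test certifies.
The construction is explicit and has polynomial size. We then show that the
converse fails at every fixed depth if the activation has a kink
(Theorem~\ref{thm:kink}).

The new realization has more states than the original and uses auxiliary
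activations, all within the class allowed in \cite{RM}. For bounded inputs one
fixed monotone activation is enough (Corollary~\ref{cor}). The theorem describes
what the model set contains. It is not a faster test for given weights.

\section{Model Set}
An activation $\phi:\R\to\R$ is \emph{admissible} if it is $1$-Lipschitz and
$\phi'$ is continuous apart from jumps at a locally finite set of points, its
\emph{kinks}. It is \emph{smooth} if it has no kinks and $\phi'$ is uniformly
continuous. The identity, $\tanh$, the logistic function and softplus are smooth.
An $L$-layer RNN has the update
\begin{equation}\label{eq:rnn}
z^0=x,\qquad z^{\ell+1}=\phi_\ell(A_\ell z^\ell+B_\ell u+b_\ell)\quad(0\le\ell<L),
\qquad f(x,u)=z^L.
\end{equation}
As in \cite{RM}, layers may differ in width, neurons may have different admissible
activations, and identity neurons provide skip connections. The RNN is smooth if
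all its activations are. A \emph{feedforward network} is a finite composition of
affine maps and layers of admissible activations.

\subsection{Implicit RNNs}
The implicit form of \eqref{eq:rnn} substitutes $z^\ell=E_\ell h^\ell$ and
$W_\ell=A_\ell E_\ell$. The model is a \emph{ci-RNN with rate $\lambda\in(0,1]$}
if there are $P_0,\dots,P_L\in\mathbb{D}_+$ with\footnote{The arXiv text of
\cite{RM} prints $P_0=\lambda P_L$. Since the metric is built from $P_\ell^{-1}$,
the relation that gives the stated decay is $P_L=\lambda P_0$.}
\begin{equation}\label{eq:lmi}
\begin{pmatrix}E_\ell+E_\ell^\top-P_\ell&W_\ell^\top\\W_\ell&P_{\ell+1}\end{pmatrix}
\succeq0\quad(0\le\ell<L),\qquad P_L=\lambda P_0 .
\end{equation}
These constraints are convex in $(E,W,P)$ and force $E_\ell$ to be invertible. A
Schur complement and the bound $E^\top P^{-1}E\succeq E+E^\top-P$ give
\begin{equation}\label{eq:explicit}
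A_\ell^\top P_{\ell+1}^{-1}A_\ell\preceq P_\ell^{-1}\quad(0\le\ell<L),
\qquad P_L=\lambda P_0 .
\end{equation}
Conversely, \eqref{eq:explicit} gives \eqref{eq:lmi} with $E_\ell=P_\ell$ and
$W_\ell=A_\ell P_\ell$. We will verify \eqref{eq:explicit} through a classical
Perron--Frobenius argument (cf.\ \cite{KB}). Call
$\abs(A_{L-1})\cdots\abs(A_0)$ the \emph{gain matrix} of the RNN.

\begin{lemma}\label{lem:perron}
An RNN whose gain matrix has spectral radius less than $\sqrt\lambda$ is a ci-RNN
with rate $\lambda$.
\end{lemma}
\begin{proof}
Choose entrywise positive matrices $M_\ell\ge\abs(A_\ell)$ such that
$M_{L-1}\cdots M_0$ has spectral radius $\sqrt\lambda$. Let $\mu_0$ and $\nu_L$ be
its right and left Perron vectors. Put $\mu_{\ell+1}=M_\ell\mu_\ell$,
$\nu_\ell=M_\ell^\top\nu_{\ell+1}$ and $P_\ell=\diag(\mu_{\ell,i}/\nu_{\ell,i})$.
Then $P_L=\lambda P_0$. By Cauchy--Schwarz,
\[
(A_\ell z)_i^2\le\mu_{\ell+1,i}\sum_j(M_\ell)_{ij}\,z_j^2/\mu_{\ell,j}.
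\]
Multiplying by $\nu_{\ell+1,i}/\mu_{\ell+1,i}$ and summing over $i$ gives
\eqref{eq:explicit}.
\end{proof}

\subsection{Completeness of Contracting Implicit RNNs}
An RNN $\xi_{k+1}=F(\xi_k,u_k)$ \emph{realizes} $f$ on $X\times U$ if there are
feedforward networks $\iota$ and $g$ such that, for every $x_0\in X$ and every
input sequence in $U$,
\[
\xi_0=\iota(x_0)\quad\Longrightarrow\quad g(\xi_k)=x_k\ \text{ for all }k\ge0 .
\]
Here $g$ is the output map, on which the model set of \cite{RM} places no
constraint. Since the whole state is recovered, so is any output of the original
model.

\begin{theorem}\label{thm:main}
Let $f$ be a smooth $L$-layer RNN, let $X\subset\R^n$ be the closure of a bounded
open set, and let $U\subseteq\R^m$ satisfy $f(X\times U)\subseteq X$. The following
are equivalent on $X\times U$.
\begin{enumerate}
\item[(i)] $f$ is contracting.
\item[(ii)] $f$ is realized by an $L$-layer ci-RNN with a rate $\lambda<1$.
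\item[(iii)] $f$ is realized by an $(L+1)$-layer ci-RNN with a rate $\lambda<1$ and
a linear output map.
\end{enumerate}
A realization with rate $\lambda<1$ gives \eqref{eq:contr} with
$\rho=\sqrt\lambda$. Conversely, under \eqref{eq:contr} both realizations exist
for every $\lambda\in(\rho^2,1)$, with $\iota$ affine.

Suppose also that $f$ has $s$ neurons, that $\|A_\ell\|\le a$, and that the
derivatives of its activations are $\Lambda$-Lipschitz, where $a,\Lambda\ge1$. Put
\begin{equation}\label{eq:NM}
N=1+\left\lfloor\frac{\log(5nC)}{\log(\sqrt\lambda/\rho)}\right\rfloor,\qquad
M=N+\left\lceil\frac{2NL\log(4a)+\log\bigl(96\Lambda(1+\diam X)\bigr)}
{\log(1/\rho)}\right\rceil .
\end{equation}
Then the number of neurons in each realization, including its output map, is at
most a universal polynomial in $s$, $m$ and $M$.
\end{theorem}

\begin{proof}[Proof that (ii) and (iii) imply (i)]
This direction is the theorem of \cite{RM}. Admissible activations do not increase
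diagonally weighted Euclidean distances. By \eqref{eq:explicit}, the quantity
$V_k=(\xi_k-\xi_k')^\top P_0^{-1}(\xi_k-\xi_k')$ therefore satisfies
$V_{k+1}\le\lambda V_k$. Since $\iota$ and $g$ are Lipschitz, \eqref{eq:contr}
follows with $\rho=\sqrt\lambda$.
\end{proof}

The remaining claims are proved in the next section.

\section{Method}
Over $N$ steps the Jacobian of a contracting network is small, although the product
of its absolute weights may be huge. We rewrite the $N$-step map so that this
product is small too. A finite window of past inputs gives an accurate estimate of
the state, as in the truncation argument of \cite{MH}. From the estimate we compute
an approximate Jacobian outside the feedback loop. The loop then has only to
multiply by that small matrix and add a remainder.

The difficulty is that the remainder must be exact, must have small weights, and
must use no more layers than the original map. An extra layer would make the loop
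fall further behind the input on every pass.

To keep track of weights, define a \emph{$T$-layer circuit} with main input $x$
and side input $p$ by
\begin{equation}\label{eq:circuit}
\zeta^0=x,\qquad \zeta^{t+1}=\sigma_t(K_t\zeta^t+S_tp+c_t)\quad(0\le t<T),\qquad
\mathcal C(x,p)=K_T\zeta^T+S_Tp,
\end{equation}
with admissible activations. Its \emph{gain} is $\|\abs(K_T)\cdots\abs(K_0)\|$.
The side weights do not count. The gain of any vector that is an affine function of
one layer and of $p$ is defined in the same way.

Products are formed by the quarter-square identity. Let $H(t)=t^2/2$ for $|t|\le1$
and $H(t)=|t|-1/2$ otherwise. This activation is smooth, and
\begin{equation}\label{eq:prod}
dy=2\alpha\left[H\Bigl(\frac{y+d/\alpha}{2}\Bigr)
-H\Bigl(\frac{y-d/\alpha}{2}\Bigr)\right]\qquad(|y|\le1,\ |d|\le\alpha).
\end{equation}
Thus multiplication by a side input bounded by $\alpha$ takes one layer and has
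gain $2\alpha$.

\subsection{Splitting a Neuron}
We first express the increment of a smooth neuron as a linear term plus two neurons
of small slope.

\begin{lemma}\label{lem:neuron}
Let $\phi$ be smooth and $\varepsilon>0$. Let $\Delta>0$ be such that
$|\phi'(t)-\phi'(t')|\le\varepsilon/3$ whenever $|t-t'|\le\Delta$. There are
$\varepsilon$-Lipschitz $C^1$ functions $\eta,\psi$ and Lipschitz piecewise affine
functions $\beta,d$ with $|d-\phi'|\le\varepsilon$ such that, for all $v\in\R$ and
$|y|\le\Delta/16$,
\begin{equation}\label{eq:split}
\phi(v+y)-\phi(v)=d(v)y+\eta(v+y)-\eta(v)+\psi(\beta(v)+y)-\psi(\beta(v)).
\end{equation}
\end{lemma}
\begin{proof}
Let $c=2\varepsilon/(3\Delta)$ and $t_j=j\Delta$ for $j\in\mathbb Z$. Define a
continuous zigzag $\theta$ with $\theta(t_j)=\phi'(t_j)$, with slope $c$ on
$[t_j,t_j+\alpha_j]$, and with slope $-c$ on $[t_j+\alpha_j,t_{j+1}]$. This requires
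$c(2\alpha_j-\Delta)=\phi'(t_{j+1})-\phi'(t_j)$, so
$\alpha_j\in[\Delta/4,3\Delta/4]$. On $[t_j,t_{j+1}]$ we have
$|\theta-\phi'(t_j)|\le\varepsilon/2$, and hence
$|\theta-\phi'|\le5\varepsilon/6$. Let $\Theta$ be a primitive of $\theta$ and put
$\eta=\phi-\Theta$.

Let $\psi$ be a primitive of the $\Delta$-periodic triangle wave of mean zero that
has slope $c$ on $[0,\Delta/2]$ and slope $-c$ on $[\Delta/2,\Delta]$. Then
$|\psi'|\le\varepsilon/6$.

The function $\beta$ matches the corners of $\theta$ with those of $\psi'$. Set
$\beta(t_j)=t_j$ and $\beta(t_j+\alpha_j)=t_j+\Delta/2$. Give $\beta$ slope one
within distance $\Delta/16$ of these points, and make it affine on the gaps that
remain. A gap has length at least $\Delta/8$ and its image has length $3\Delta/8$,
so $\beta$ is increasing and $3$-Lipschitz.

We claim that $\theta'(v+y)=\psi''(\beta(v)+y)$ for almost every
$|y|\le\Delta/16$. If $v$ is within $\Delta/16$ of a corner, the two arguments have
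the same offset from matching corners, and this offset is at most $\Delta/8$ in
size. Otherwise $v$ and $\beta(v)$ lie in matching monotone pieces, more than
$\Delta/16$ from their ends. The claim follows in both cases.

Consequently $y\mapsto\Theta(v+y)-\psi(\beta(v)+y)$ is affine for
$|y|\le\Delta/16$, with slope $d(v):=\theta(v)-\psi'(\beta(v))$. This is
\eqref{eq:split}, and $|d-\phi'|\le5\varepsilon/6+\varepsilon/6$.
\end{proof}

The functions $\eta/\varepsilon$ and $\psi/\varepsilon$ are admissible activations,
and $\beta$ and $d$ are constant multiples of admissible activations.

\subsection{Rewriting the Unrolled Network}
Let $G(x,\bu)$ be the state reached from $x$ after $N$ steps with inputs
$\bu=(u_0,\dots,u_{N-1})$. This map has $T=NL$ layers. We index their weights by
$A_t$, $0\le t<T$, and take $a\ge1$ with $\|A_t\|\le a$.

\begin{lemma}\label{lem:circuit}
Suppose that $\|\partial_xG\|\le\gamma$ on $X\times U^N$, where $0<\gamma\le1$.
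There are $\delta>0$, a feedforward network $\pi$, and a $T$-layer circuit
$\mathcal C$ of gain at most $5n\gamma$, such that
\[
G(x,\bu)=\mathcal C\bigl(x,\pi(\hat x,\bu)\bigr)\qquad
\text{whenever }\hat x\in X,\ \bu\in U^N,\ |x-\hat x|\le\delta .
\]
Both have size polynomial in $s,m,N$. If the derivatives of the activations are
$\Lambda$-Lipschitz with $\Lambda\ge1$, one can take
$\delta=\gamma/(96\Lambda(4a)^{2T})$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:neuron} to each activation, with a common $\Delta$, and with
\[
\varepsilon=\frac{\gamma}{2T(4a)^T}.\qquad\text{Set}\quad
\delta=\frac{\min(1,\Delta/16)}{(2a)^T}.
\]
The last claim of the lemma follows from $\Delta=\varepsilon/(3\Lambda)$ and
$T\le2^T$.

\emph{An exact decomposition.} Let $z^t$ and $v^t$ be the layer values and
pre-activations of $G$ at $(x,\bu)$, so that $z^{t+1}=\phi_t(v^t)$. Hats denote
their values at $(\hat x,\bu)$. The vector $y^t=v^t-\hat v^t=A_t(z^t-\hat z^t)$
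satisfies $|y^t|\le a^{t+1}\delta\le\Delta/16$. With $D_t=\diag d(\hat v^t)$,
equation \eqref{eq:split} gives
\[
z^{t+1}-\hat z^{t+1}=D_ty^t+r^t,\qquad
r^t=\eta(v^t)+\psi(\beta(\hat v^t)+y^t)-\eta(\hat v^t)-\psi(\beta(\hat v^t)).
\]
Put $\Phi_0=I$, $\Phi_{t+1}=D_tA_t\Phi_t$ and
$q^t=z^t-\hat z^t-\Phi_t(x-\hat x)$. Then
\begin{equation}\label{eq:q}
q^0=0,\qquad q^{t+1}=D_tA_tq^t+r^t,\qquad
G(x,\bu)=\hat z^T+\Phi_T(x-\hat x)+q^T .
\end{equation}
Since $\|D_t\|\le2$, for $t<T$ we have
$|A_tq^t|\le a(a^t+(2a)^t)\delta\le1$. Replacing the factors $D_t$ one at a time by
$\diag\phi_t'(\hat v^t)$ shows that
$\|\Phi_T-\partial_xG(\hat x,\bu)\|\le T\varepsilon(2a)^T\le\gamma$. Every entry of
$\Phi_T$ is therefore at most $2\gamma$ in absolute value.

\emph{The side input.} Let $\pi(\hat x,\bu)$ list $\bu$, $\Phi_T$ and all the
vectors $\hat z^t$, $\beta(\hat v^t)$, $d(\hat v^t)$, $\eta(\hat v^t)$ and
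$\psi(\beta(\hat v^t))$. This is a feedforward network. Indeed, the factors in the
recursion for $\Phi_t$ are bounded, so their products are given by \eqref{eq:prod}
after rescaling.

\emph{The circuit.} It has three channels running side by side.

The first is a copy of $G$. It supplies $z^t$ after $t$ layers, with gain at most
$a^t$.

The second supplies $q^t$ as an affine function of layer $t$ and the side input.
To pass from $q^t$ to $q^{t+1}$, it uses four neurons per coordinate, all in the
same layer. Two form $D_tA_tq^t$ by \eqref{eq:prod} with $\alpha=2$. The other two
have activations $\eta/\varepsilon$ and $\psi/\varepsilon$ and output weight
$\varepsilon$. Their arguments are affine in $z^t$ and the side input, and they
form $r^t$. The gain $\gamma_t$ of $q^t$ thus obeys $\gamma_0=0$ and
\[
\gamma_{t+1}\le4a\gamma_t+2\varepsilon a^{t+1},\qquad\text{so}\qquad
\gamma_T\le2\varepsilon T(4a)^T=\gamma .
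\]

The third carries $x$ through $T-1$ identity layers. Its last layer forms the $n^2$
products $(\Phi_T)_{ij}(x-\hat x)_j$ by \eqref{eq:prod} with $\alpha=2\gamma$. It
supplies $\Phi_T(x-\hat x)$ with gain at most $4n\gamma$.

The output is the sum in \eqref{eq:q}, with gain at most
$4n\gamma+\gamma\le5n\gamma$. Apart from identity neurons, $\pi$ and $\mathcal C$
use $O(nNs)$ neurons in $O(T)$ layers, which gives the size bound.
\end{proof}

\subsection{Realization Procedure}
We close the loop by spreading the circuit over $N$ time steps, in the manner of
look-ahead pipelining for recursive filters \cite{PM}. To \emph{pipeline} a network
of $QL$ layers, keep its layers $L,2L,\dots,QL$ as state variables, called stages
$1,\dots,Q$. Each time step starts a new evaluation and advances every evaluation
in progress by $L$ layers. When a later layer needs another state variable,
identity neurons carry that variable to it.

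\begin{proof}[Proof of the rest of Theorem~\ref{thm:main}]
Assume \eqref{eq:contr} and fix $\lambda\in(\rho^2,1)$. Take $N$ from
\eqref{eq:NM} and put $\gamma=C\rho^N$, so that $5n\gamma<\lambda^{N/2}$. By
\eqref{eq:contr}, $\|\partial_xG\|\le\gamma$ at interior points of $X$, and by
continuity on all of $X\times U^N$. Take $\delta,\pi,\mathcal C$ from
Lemma~\ref{lem:circuit}, and choose $M\ge N$ with $C\rho^M\diam X\le\delta$. In the
case of $\Lambda$-Lipschitz derivatives, the value in \eqref{eq:NM} will do.

\emph{Step 1: the initial state as an input.} Fix $\bar x\in X$ and $\bar u\in U$.
Extend a given trajectory to negative times by $x_k=\bar x$ and $u_k=\bar u$, and
define $w_k$ for $k\in\mathbb Z$ by
\begin{equation}\label{eq:ext}
x_{k+1}=f(x_k,u_k)+w_k .
\end{equation}
Then $w_k=0$ for $k\ge0$, $w_{-1}=x_0-f(\bar x,\bar u)$, and $w_k$ is a fixed
constant for $k\le-2$.

Let $\hat x_j$ be the result of running \eqref{eq:ext} from the state $\bar x$ at
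time $j-M$ up to time $j$. If $j<M$, then $\hat x_j=x_j$. If $j\ge M$, no nonzero
$w_k$ is met, so $\hat x_j\in X$ and $|\hat x_j-x_j|\le\delta$ by
\eqref{eq:contr}.

Write $\bu_j=(u_j,\dots,u_{j+N-1})$. Let $e_j$ be the result of running
\eqref{eq:ext} for $N$ steps from $\hat x_j$ at time $j$, minus
$G(\hat x_j,\bu_j)$. For $j\ge0$ we have $e_j=0$, and for $j<0$ we have
$\hat x_j=x_j$. In both cases $x_{j+N}=G(x_j,\bu_j)+e_j$. Append $e_j$ to the side
input of $\mathcal C$ and add it to the output, which leaves the gain unchanged.
This gives
\begin{equation}\label{eq:loop}
x_{j+N}=\mathcal C(x_j,p_j),\qquad
p_j=\bigl(\pi(\hat x_j,\bu_j),e_j\bigr),\qquad j\in\mathbb Z .
\end{equation}
Here $p_j$ is a fixed feedforward network $\Pi$ applied to the pairs $(u_i,w_i)$
with $j-M\le i<j+N$. Pad $\Pi$ with identity layers so that it has $QL$ layers,
$Q\ge1$, the last of which is its output. Put $D=N+Q$.

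\emph{Step 2: the state.} At time $k$, the state $\xi_k$ consists of three blocks.
\begin{enumerate}
\item A shift register holds $(u_i,w_i)$ for $k-M-D\le i<k$. For $k\ge0$ it is
updated by shifting in $(u_k,0)$.
\item A pipeline for $\Pi$ reads the register. The evaluation of $p_j$ starts at
time $j+N$, so the last stage holds $p_{k-D}$. It is followed by a delay line
holding $p_{k-D-1},\dots,p_{k-D-N}$.
\item A pipeline for $\mathcal C$ has $N$ stages. Stage $i$ holds the layer
$\zeta^{iL}$ of the evaluation of $\mathcal C(x_{k-D-i},p_{k-D-i})$.
\end{enumerate}
By \eqref{eq:loop}, $x_{k-D}=K_T\zeta^T+S_Tp_{k-D-N}$, where $\zeta^T$ is stage $N$
of block 3. This linear function of $\xi_k$ is the main input of the next
evaluation of $\mathcal C$, and we absorb it into the weights of the first layer.
All side inputs that block 3 needs are held in block 2. Hence
$\xi_{k+1}=F(\xi_k,u_k)$ for $k\ge0$, where $F$ is a fixed $L$-layer RNN.

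At time $0$, blocks 2 and 3 involve only states $x_j$ with $j<0$ and pairs
$(u_i,w_i)$ with $i\le-2$. They are therefore constant. The only entry of $\xi_0$
that depends on the trajectory is $w_{-1}$, so $\xi_0=\iota(x_0)$ with $\iota$
affine. The output map $g$ applies $D$ steps of \eqref{eq:ext} to $x_{k-D}$, using
the register. Thus $F$ realizes $f$.

\emph{Step 3: the certificate.} No block reads a later one, so the gain matrix of
$F$ is block triangular. Blocks 1 and 2 have no feedback, so their diagonal blocks
are nilpotent. The diagonal block of block 3 is cyclic with $N$ stages. The product
around the cycle is entrywise at most
\[
\abs(K_{T-1})\cdots\abs(K_0)\abs(K_T).
\]
This matrix has the same spectral radius as $\abs(K_T)\cdots\abs(K_0)$, which is at
most $5n\gamma$. The gain matrix of $F$ therefore has spectral radius at most
$(5n\gamma)^{1/N}<\sqrt\lambda$. Lemma~\ref{lem:perron} proves (ii).

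\emph{Step 4: a linear output.} Append an identity layer to $F$. Add a fourth
block, a pipeline with $\tau=DL$ stages of $L+1$ layers each. The evaluation that
starts at time $k$ takes $x_{k-D}$ and performs steps $k-D,\dots,k+\tau-1$ of
\eqref{eq:ext}. Each addition of $w_j$ is absorbed into the first layer of step
$j+1$, and the last addition is omitted. The number of layers is
$(D+\tau)L=\tau(L+1)$, as required.

We check that the data arrive in time. In the update from time $k+i$, where
$0\le i<\tau$, this evaluation performs layers $i(L+1)$ to $(i+1)(L+1)-1$. Since
$(i+1)(L+1)\le(i+1+D)L$, they belong to steps $j$ with $k+i-D\le j\le k+i$. The
values $u_j$ and $w_{j-1}$ are then in the register or are the current input.

At any time $k$, the last stage holds $x_k-w_{k-1}$. Adding the register entry
$w_{k-1}$ gives $x_k$ as a linear function of the state. The new block is constant
at time $0$, has no feedback, and is read by no other block. So $\iota$ remains
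affine and the spectral radius in Step 3 is unchanged. This proves (iii).

Finally, $\Pi$ has size polynomial in $s,m,M$ and depth $O(ML)$. Hence $D=O(M)$.
Since $n,L\le s$, every block and the map $g$ have polynomial size.
\end{proof}

\section{Results}
We first apply Theorem~\ref{thm:main} to standard smooth architectures. We then
show that it cannot be extended to activations with kinks.

\subsection{Smooth Activations}
A $\tanh$ RNN leaves $X=[-1,1]^n$ invariant for $U=\R^m$. Every contracting
one-layer $\tanh$ network, including Example~\ref{ex}, is therefore realized on
this cube by a one-layer ci-RNN, for arbitrary real inputs.

Gated models are covered as well. On $[-1,1]^n$, a gated recurrent unit is a smooth
five-layer RNN. The layers compute the gates, the reset product by \eqref{eq:prod},
the candidate state, the update product, and the final sum. Every contracting gated
recurrent unit is thus realized by a five-layer ci-RNN.

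Later model sets such as \cite{RWM1,RWM2} use a single nondecreasing activation.
Our realization can be put in that form.

\begin{corollary}\label{cor}
For each finite family of smooth activations there is one nondecreasing admissible
activation $\sigma$ with the following property. If $f$ in Theorem~\ref{thm:main}
is contracting and uses only that family, and $U$ is bounded, then every neuron of
the realizations can be given the activation $\sigma$. The output map in (iii) is
then affine.
\end{corollary}
\begin{proof}
In $f$, $\Pi$ and $\mathcal C$, write each non-identity activation $\phi$ as the
difference of the nondecreasing admissible functions $(t+\phi(t))/2$ and
$(t-\phi(t))/2$. In Lemma~\ref{lem:circuit}, this doubles the gain of the third
channel and multiplies $\gamma_T$ by at most $2^T$. Reduce $\varepsilon$ by a
factor of at least $2^T$, to the reciprocal of an integer. The gain is then at most
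$9n\gamma$, and the proof goes through with $9n$ in place of $5n$ and a larger $M$.

The activations now come from a countable list that depends only on the family.
Construct $\sigma$ by laying translates of their graphs over $[-i,i]$,
$i=1,2,\dots$, end to end along the positive axis, and make it constant on the
negative axis. Since $X$ and $U$ are bounded, so are all pre-activations along the
realized trajectories. Each neuron therefore agrees with $\sigma$ up to a shift of
argument and value. The shifts can be absorbed into the biases, $\iota$ and $g$,
without changing the gain matrix.
\end{proof}

\subsection{Activations with Kinks}
If $U$ is bounded, Theorem~\ref{thm:main} applies to every admissible $C^1$
activation, since it can be continued affinely outside the bounded range in use.
Every other admissible activation has a kink, and for these no fixed depth is
enough.

\begin{theorem}\label{thm:kink}
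Let $\phi$ be an admissible activation with a kink, let $\rho\in(0,1)$, and let
$p\ge1$ be an integer. There is a one-layer RNN with activation $\phi$, one input
and $2\cdot32^p$ neurons that satisfies \eqref{eq:contr} on $X\times U$, for some
compact convex sets $X,U$ with nonempty interior, and has the following property.
Every $L$-layer ci-RNN with rate $\lambda$ that realizes it satisfies
\[
\sqrt\lambda\ge\rho\,2^{\,p-1-5L},
\]
whatever its widths and admissible activations. In particular,
$L\ge(p-1+\log_2\rho)/5$.
\end{theorem}

The example iterates a sawtooth, as in Telgarsky's depth separation \cite{Tel}.
Counting linear pieces is of no use here, because the width is unrestricted. We use
instead a Hilbert seminorm that detects oscillation. The next lemma is an
elementary variant of the theorem of Bourdaud and Meyer \cite{BM} that
$v\mapsto|v|$ is bounded on the Sobolev spaces $H^r$ for $0\le r<3/2$.

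Partition $[0,1]$ into closed intervals of length $32^{-j}$, called level $j$, and
let $\mathsf E_j$ denote averaging over them. For a continuous piecewise affine
function $v$ on $[0,1]$, put
\[
\omega_j(v)=\|v'-\mathsf E_jv'\|_{L^2},\qquad
\|v\|_*^2=(v(1)-v(0))^2+\sum_{j\ge0}4^j\omega_j(v)^2 .
\]
The sum is finite because $\omega_j(v)^2=O(32^{-j})$. This seminorm comes from a
positive semidefinite bilinear form and vanishes on constants.

\begin{lemma}\label{lem:abs}
If $\sigma(t)=c_1t+c_2|t|$ is $1$-Lipschitz, then
$\|\sigma\circ v\|_*\le32\|v\|_*$.
\end{lemma}
\begin{proof}
Since $|c_1|+|c_2|\le1$, it suffices to treat $\sigma(t)=|t|$. Let $Z_j$ be the
union of the level-$j$ intervals containing a zero of $v$. Put
$\alpha_j=\|1_{Z_j}\mathsf E_jv'\|_{L^2}$ and $\omega_j=\omega_j(v)$. On an
interval without a zero, $|v|=\pm v$. On an interval $I$ with a zero, the
contribution to $\omega_j(|v|)^2$ is at most $\int_I(v')^2$. Hence
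\begin{equation}\label{eq:omega}
\omega_j(|v|)^2\le\omega_j^2+\alpha_j^2 .
\end{equation}

Let $I$ be a level-$j$ interval with a zero, and let $\mu$ be the mean of $v'$ on
$I$. If at most two of its $32$ children contain zeros, then
$|I\cap Z_{j+1}|\,\mu^2\le|I|\mu^2/16$. Otherwise $I$ contains two zeros at
distance at least $|I|/32$. Between them $v'$ has mean zero, so
$|I|\mu^2\le32\int_I(v'-\mu)^2$. Summing over $I$ gives
\[
\|1_{Z_{j+1}}\mathsf E_jv'\|_{L^2}^2\le\alpha_j^2/16+32\omega_j^2 .
\]
Also $\|\mathsf E_{j+1}v'-\mathsf E_jv'\|_{L^2}\le\omega_j$. Therefore
$\alpha_{j+1}\le\alpha_j/4+7\omega_j$, that is,
\[
2^{j+1}\alpha_{j+1}\le\tfrac12\,2^j\alpha_j+14\cdot2^j\omega_j .
\]
Since $\alpha_0\le|v(1)-v(0)|$, Young's convolution inequality gives
$\sum_j4^j\alpha_j^2\le28^2\|v\|_*^2$. Taking absolute values does not increase the
endpoint term, so \eqref{eq:omega} yields $\||v|\|_*^2\le(1+28^2)\|v\|_*^2$.
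\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
\emph{The network.} Let $\kappa=32^p$ and
\[
S(y,u)=\sum_{j=1}^{\kappa-1}(-1)^{j+1}|y-ju|-(\kappa/2-1)|u| .
\]
The signs of $y-ju$ are monotone in $j$ and the number of terms is odd. Hence
$\partial_yS=\pm1$ away from the corners. For $u>0$, the map $S(\cdot,u)$ sends
each interval $[ju,(j+1)u]$, $0\le j<\kappa$, affinely onto $[0,u]$, with
alternating slopes.

Let $\phi$ have one-sided slopes $a_-\ne a_+$ at $t_0$, and set
\[
\chi(t)=\frac{\phi(t_0+t)+\phi(t_0-t)-2\phi(t_0)}{a_+-a_-}.
\]
Then $\chi(0)=0$, and $\chi'(t)-\operatorname{sign}t\to0$ as $t\to0$. Let $S_\chi$
be $S$ with $\chi$ in place of each absolute value, and consider
\begin{equation}\label{eq:saw}
y_{k+1}=(\rho/2)\,S_\chi(y_k,u_k).
\end{equation}
For small $R>0$, this update is $\rho$-Lipschitz in $y$ on $|y|,|u|\le R$. It
leaves $[-R,R]$ invariant when $U\subseteq[-R,R]$ is a small enough closed interval
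about $0$.

Take as state $x$ the outputs of the $2\kappa$ neurons $\phi(t_0\pm(y-ju))$ and
$\phi(t_0\pm u)$. Let $x^*$ have all entries equal to $\phi(t_0)$. Equation
\eqref{eq:saw} expresses $y$ as a nonzero linear function $y(x)$ of $x-x^*$, so
these neurons form a one-layer RNN. It leaves
\[
X=\{x:|y(x)|\le R,\ |x-x^*|\le\kappa R\}
\]
invariant. It satisfies \eqref{eq:contr} because $x_{k+1}$ is a $1$-Lipschitz
function of $y_k$.

\emph{A lower bound on oscillation.} Fix a horizon $K\ge1$ and a vector $e$ with
$y(x^*+e)=1$. For $t\in[0,1]$ and small $\tau>0$, use
\[
x_0=x^*+\tau te,\qquad u_k=\tau(\rho/2)^k\kappa^{-k-1}.
\]
Let $Y_k(t)$ be the right derivative of $y_k$ with respect to $\tau$ at $0$. Then
$Y_0(t)=t$ and $Y_{k+1}=(\rho/2)S\bigl(Y_k,(\rho/2)^k\kappa^{-k-1}\bigr)$. Each
step divides every affine piece into $\kappa$ equal pieces with alternating slopes.
Thus $Y_K'=\pm(\rho/2)^K$, with mean zero on every interval of level $pK-1$. It
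follows that
\begin{equation}\label{eq:lower}
\|Y_K\|_*\ge2^{pK-1}(\rho/2)^K .
\end{equation}

\emph{An upper bound from the certificate.} Now compute $Y_K$ by differentiating
the realization. The chain rule holds for one-sided directional derivatives of
Lipschitz maps. It leaves the weights unchanged and replaces each activation by a
function of the form in Lemma~\ref{lem:abs}. The inputs contribute terms that are
constant in $t$, which the seminorm ignores.

Measure the vector $Z(t)$ of derivatives in layer $\ell$ by
\[
\Bigl(\sum_i(P_\ell)_{ii}^{-1}\|Z_i\|_*^2\Bigr)^{1/2}.
\]
The Gram matrix of the $Z_i$ is positive semidefinite, so by \eqref{eq:explicit}
multiplication by $A_\ell$ does not increase this quantity from one layer to the
next. By Lemma~\ref{lem:abs}, the activations increase it by a factor of at most
$32$. Passing from $P_L$ back to $P_0$ multiplies it by $\sqrt\lambda$. The fixed
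networks $\iota$ and $g$ contribute a factor bounded in terms of their weights and
depths alone. Hence
\[
\|Y_K\|_*\le c\,(32^L\sqrt\lambda)^K
\]
with $c$ independent of $K$. Compare this with \eqref{eq:lower}, take $K$th roots,
and let $K\to\infty$.
\end{proof}

For bounded states and inputs, Theorems~\ref{thm:main} and~\ref{thm:kink} together
give a dichotomy. The contracting $L$-layer networks with an admissible activation
$\phi$ can all be realized by ci-RNNs of some fixed depth if and only if $\phi$ is
$C^1$, and in that case depth $L$ suffices. We have not determined whether the
extra layer used for a linear output map can be avoided.

\end{document}
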